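```latex
\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\sd}{\mathsf d}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\title{Fluctuations of the optimal matching partition on the flat torus:\\
cell shapes in dimensions two and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

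\begin{document}
\maketitle

\begin{abstract}
Match $n$ independent uniform points on the flat torus $\T^d$, $d\ge2$, to the
uniform measure at minimal quadratic cost. This divides the torus into $n$
convex cells of equal volume. We prove a joint central limit theorem for the
shapes of these cells. It applies to $C^2$ functions, with polynomial bounds, of
Brunn--Minkowski functionals that vary smoothly under linear maps. Surface area,
the other intrinsic volumes and the inertia tensor are examples. For each such
observable $\xi$, the fluctuation field converges in finite-dimensional
distributions to
\[
\mathcal N_\xi+\tfrac12\,\Lambda_\xi:\nabla^2\Delta^{-1}\mathcal W .
\]
Here $\mathcal W$ is the limit of the empirical process, $\mathcal N_\xi$ is an
independent white noise, and the matrix $\Lambda_\xi$ is the mean response of
$\xi$ to a linear deformation of the typical cell. The total surface area and the
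total inertia of the cells have nondegenerate Gaussian limits for every $d\ge2$.

The proof uses the random walk on cells to bound the deformation caused by one
new point. This bound just fails to be summable. Concavity lets us magnify the
deformation until it can be computed from the affine invariance of the model.
\end{abstract}

\tableofcontents

\section{Introduction}

The quadratic matching of a sample to the uniform measure produces a
tessellation as well as a cost. Its cells are convex polytopes of equal volume,
one for each sample point \cite{AHA98}. The volume constraint ties every cell to
the entire sample. In this paper we determine the fluctuations of the shapes of
these cells on the flat torus.

Most work on random matching concerns the cost. The order of its mean in the
plane was found in \cite{AKT84}. The linearization of \cite{CLPS14} led to the
exact planar constant \cite{AST19}, and the rescaled mean converges in higher
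dimensions \cite{GT21}. Its fluctuations were found only recently. Feng and
Mordant \cite{FM26} showed that they are non-Gaussian for $d=2,3$, and Gaussian
with a logarithmic correction for $d=4$. Feng \cite{Fen26} proved a central limit
theorem for $d\ge5$, with variance of order $n^{-1-4/d}$. The method of
\cite{Fen26} represents the response to a change of the sample by a random walk
on the cells, and it is the starting point of our work.

Less is known about the partition. Goldman, Huesmann and Otto \cite{GHO21}
developed a large-scale regularity theory for the optimal map. Goldman and
Huesmann \cite{GH22} used it to find the scaling limit of the averaged
displacement for $d=2,3$. Limit theorems for transport potentials and for
functionals of the transport appear in \cite{GMS26,Kon26}. These limits describe
the map on scales much larger than a cell, where the shape of an individual cell
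is not visible.

For Voronoi tessellations, central limit theorems for geometric statistics are
classical \cite{AB93,PY01}; see \cite{BGH26} for Poisson--Laguerre tessellations.
In those models a new point alters only finitely many cells around it. In the
optimal partition it displaces volume throughout the torus. We show that it
deforms a cell at a distance of $R$ cell widths by at most about $R^{-d}$. This
is exactly the borderline of summability, and the far field survives in the
limit as a nonlocal term. To our knowledge, no central limit theorem for the
cell shapes was previously known in any dimension.

\subsection{Model and results}

Let $d\ge2$, and let $Y_1,\dots,Y_n$ be independent and uniform on
$\T^d=(\R/\Z)^d$. Let $C_i$ be the region sent to $Y_i$ by the quadratic optimal
transport from the uniform measure to $n^{-1}\sum_i\delta_{Y_i}$. We lift it to a
convex polytope in $\R^d$. For convex bodies, write $\widehat K=|K|^{-1/d}K$, and
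let $\sd(K,K')$ be the Hausdorff distance minimized over translations.

A \emph{size functional} is a positive function $\psi$ of convex bodies with the
following properties.
\begin{enumerate}
\item It is translation invariant, increasing under inclusion, homogeneous of
degree one, and satisfies the Brunn--Minkowski inequality
$\psi(K+K')\ge\psi(K)+\psi(K')$.
\item There are a constant $C$ and symmetric matrices $\psi'(K)$ such that, for
$|K|=1$ and symmetric $B$ with $|B|\le1/2$,
\begin{equation}\label{eq:smooth}
|\psi((I+B)K)-\psi(K)-\psi'(K):B|\le C(1+\diam K)^C|B|^2 .
\end{equation}
\end{enumerate}
An \emph{observable} is a function
$\xi(K)=\Phi(\psi_1(\widehat K),\dots,\psi_k(\widehat K))$. Here the $\psi_j$ are
size functionals, and $\Phi\in C^2((0,\infty)^k)$ is bounded, together with its
first two derivatives, by a constant times a power of $\sum_j(t_j+t_j^{-1})$.
Appendix~\ref{app:examples} shows that the intrinsic volumes $V_j(\widehat K)$
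and the entries of $Q(\widehat K)$ are observables, where
\[
Q(K)=\int_K(y-\bar y_K)\otimes(y-\bar y_K)\dd y
\]
and $\bar y_K$ is the barycenter. Discontinuous statistics, such as the number of
facets, are not covered.

Every observable satisfies \eqref{eq:smooth} with some matrix $\xi'(K)$, which is
traceless by scale invariance. Lemma~\ref{lem:typical} shows that $\widehat C_1$
converges in law, modulo translations, to a random convex body $\cC$ whose
diameter has all moments. We call $\cC$ the typical cell and put
\[
\Lambda_\xi:=\E\,\xi'(\cC),\qquad
\mathcal R_\xi\varphi:=\tfrac12\,\Lambda_\xi:\nabla^2\Delta^{-1}\varphi .
\]
Thus $\mathcal R_\xi$ multiplies the Fourier mode $k\ne0$ by
$k\cdot\Lambda_\xi k/(2|k|^2)$ and annihilates constants. For
$\varphi\in C^\infty(\T^d)$ define
\[
\mathcal S_n(\xi,\varphi):=\frac1{\sqrt n}\sum_{i=1}^n\var\phi_i\,
\bigl(\xi(C_i)-\E\xi(C_1)\bigr),\qquad
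\mathcal W_n(\varphi):=\frac1{\sqrt n}\sum_{i=1}^n
\Bigl(\varphi_i-\int\varphi\Bigr),
\]
where $\varphi_i=\varphi(Y_i)$. Let $\mathcal W$ be the centered Gaussian field
with covariance $\int\varphi\varphi'-\int\varphi\int\varphi'$.

\begin{theorem}\label{thm:main}
Let $d\ge2$. There is a positive semidefinite bilinear form $\Sigma$ on
observables such that, jointly for any finite collection of observables and
smooth test functions,
\[
\mathcal W_n(\varphi)\Longrightarrow\mathcal W(\varphi),\qquad
\mathcal S_n(\xi,\varphi)\Longrightarrow
\mathcal N_\xi(\varphi)+\mathcal W(\mathcal R_\xi\varphi).
\]
Here $\mathcal N$ is centered Gaussian, independent of $\mathcal W$, and
$\E\,\mathcal N_\xi(\varphi)\mathcal N_{\tilde\xi}(\tilde\varphi)
=\Sigma(\xi,\tilde\xi)\int\varphi\tilde\varphi$. All covariances converge as well.
\end{theorem}

The form $\Sigma$ is given in \eqref{eq:Sigma}. The next result shows that it is
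positive on the basic examples.

\begin{theorem}\label{thm:positive}
Let $\xi$ be an observable. Suppose that $cV_j^p\le\xi\le CV_j^p$ on bodies of
volume one, for some $1\le j\le d-1$ and $c,C,p>0$. Then $\Sigma(\xi,\xi)>0$.
\end{theorem}

Surface area equals $2V_{d-1}$, and $\operatorname{tr}Q$ is comparable to $V_1^2$
on bodies of volume one. Taking $\varphi=1$ gives the following.

\begin{corollary}\label{cor:examples}
For every $d\ge2$ there are $a_d,b_d\in(0,\infty)$ such that
\[
\Var\sum_{i=1}^n\mathcal H^{d-1}(\partial C_i)\sim a_d\,n^{-1+2/d},\qquad
\Var\sum_{i=1}^n\int_{C_i}|y-\bar y_{C_i}|^2\dd y\sim b_d\,n^{-1-4/d}.
\]
Both sums, centered and divided by their standard deviations, converge to $N(0,1)$.
\end{corollary}

The matching cost is the second sum plus $n^{-1}\sum_i|Y_i-\bar y_{C_i}|^2$. The
variance order and the Gaussian limit that \cite{Fen26} obtained for $d\ge5$ thus
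hold for the inertia part of the cost in every dimension $d\ge2$. The larger
fluctuations found in \cite{FM26} for $d\le4$ come from the barycenters alone.

The law of $\cC$ is invariant under the symmetries of the cube. If $\xi$ is
invariant under orthogonal maps, then $\Lambda_\xi$ is scalar and traceless, hence
zero. Its fluctuations are then a white noise independent of the empirical
process. Anisotropic observables behave differently. Write $\E Q(\cC)=q_dI$, with
$q_d>0$. For a unit vector $e$ and $\xi(K)=e\cdot Q(\widehat K)e$, we find
$\Lambda_\xi=2q_d(e\otimes e-I/d)$. The limiting variance of the mode $k\neq0$ is
\[
\Sigma(\xi,\xi)+q_d^2\Bigl(\frac{(k\cdot e)^2}{|k|^2}-\frac1d\Bigr)^2 .
\]
This multiplier is homogeneous of degree zero and is not constant. Cell
orientations are therefore correlated across the whole torus, through a
Calder\'on--Zygmund kernel of order $|x|^{-d}$.

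Our last result is deterministic. Put $L=n^{1/d}$ and $\T_L=(\R/L\Z)^d$. Let $G$
be the mean-zero solution of $-\Delta G=\delta_0-1/n$ on $\T_L$. Call a measure of
mass $n$ on $\T_L$ \emph{good} if its $W_\infty$ distance from Lebesgue measure is
at most $2(\log L)^2$. Weights and cells are defined in \eqref{eq:cell}.

\begin{theorem}\label{thm:insertion}
Let $\B\subset\T_L$ have $n-1$ points and let $q\notin\B$. Suppose that
$\frac n{n-1}\sum_{x\in\B}\delta_x$ and $\delta_q+\sum_{x\in\B}\delta_x$ are good,
and let $w^0,w^1$ be their optimal weights. There is $c_0\in\R$ such that, for
every $\epsilon>0$, all large $L$, and every $x\in\B$ at distance $R\ge1$ from $q$,
\begin{align}
\sd\bigl(C_x(w^0),C_x(w^1)\bigr)&\le C_{d,\epsilon}L^\epsilon R^{-d},
\label{eq:shape-decay}\\
|w^1_x-w^0_x-c_0-2G(x-q)|&\le C_{d,\epsilon}L^\epsilon R^{2-d-2/(d+1)}.
\label{eq:coulomb}
\end{align}
\end{theorem}

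\subsection{Proof strategy}

As in \cite{PY01,Fen26}, we reveal the points one at a time and apply a martingale
central limit theorem. For this we must compute how the sum of an observable
changes when a point $q$ is inserted. Two questions arise.
\begin{enumerate}
\item Why is the deformation of a distant cell of order $R^{-d}$?
\item How can we sum these deformations over the torus?
\end{enumerate}

Put $f=w^1-w^0$. We average the conductances of the walk of \cite{Fen26} along the
segment from $w^0$ to $w^1$. Then $f$ is exactly a Green function of the averaged
walk, and we show that it is close to $2G(\cdot-q)$. Adding an affine function to
the weights only translates the cells. Shapes therefore respond to second
derivatives of $f$, which answers the first question.

By this bound, every dyadic annulus around $q$ may contribute order one. We need
the value of each contribution. The change of a single cell is far smaller than
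the error in our law of large numbers for shapes, so that law cannot be applied
directly. Instead, we use the fact that $s\mapsto\psi(C_x(w^0+sf))$ is concave for
every size functional. Writing $\psi^s$ for this quantity, we have, for $T\ge1$,
\begin{equation}\label{eq:sandwich}
\psi^T-\psi^0\le T(\psi^1-\psi^0)\le\psi^0-\psi^{-T}.
\end{equation}
We take $T$ slightly smaller than $R^d$. The weights $w^0\pm Tf$ then describe
partitions with a small but visible linear strain. A linear change of variables
maps a uniform sample to a uniform sample, so the cells of a strained partition
are, in law, nearly linear images of the typical cell. This computes the sums of
the two outer terms in \eqref{eq:sandwich}, and they agree to leading order. The
annulus contributes the integral of $-\frac12\Lambda_\xi:\nabla^2G$ against the
test function. Summing over annuli produces $\mathcal R_\xi$, and the cells near
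$q$ produce $\mathcal N_\xi$.

Several tools come from earlier work. The walk and the line-crossing inequality
are taken from \cite{Fen26}. Its comparison with the Laplacian is the consistency
estimate for finite volume schemes \cite{EGH00,BG24}. The iteration in
Section~\ref{sec:interior} follows Avellaneda and Lin \cite{AL87}. Recovering a
derivative from finite differences of a concave function is a standard device of
statistical mechanics. The form of the limit resembles that in stochastic
homogenization \cite{DGO20}.

Section~\ref{sec:cells} treats the geometry of the cells.
Section~\ref{sec:walk} studies the averaged walk and proves
Theorem~\ref{thm:insertion}. Section~\ref{sec:insertion} computes the effect of an
insertion, and Section~\ref{sec:clt} proves Theorems~\ref{thm:main} and
\ref{thm:positive}. The appendices contain the radius estimate and the examples.

\section{Cells, weights, and concavity}\label{sec:cells}

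From now on we work on $\T_L$, lifted periodically to $\R^d$, and $L$ is large. We
write $A\lesssim B$ if $A\le C_\epsilon L^\epsilon B$ for every $\epsilon>0$, and
$A=O_*(B)$ if $|A|\lesssim B$. The constants may depend on $d$, the observables,
the test functions and any fixed exponents, but not on the configuration. The
symbol $\ell=\ell(L)$ denotes a deterministic length with
$\log L\le\ell\lesssim1$, which we may enlarge finitely many times. An event is
\emph{likely} if its complement has probability $O(L^{-k})$ for every $k$. An
observable of a cell on $\T_L$ is bounded by a power of $L$. Complements of likely
events are therefore negligible in all expectations below.

\subsection{Regular weights}

Every set of sites that we use has a site in each ball of radius $\ell$, and at
most $\ell$ sites in each unit ball. Given weights $w$, the cell $C_x(w)$ is the
set of $y$ at which $x$ maximizes $w_x-|y-x|^2$. Thus
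\begin{equation}\label{eq:cell}
C_x(w)=\bigl\{y:\ 2(y-x)\cdot(x'-x)\le|x'-x|^2+w_x-w_{x'}
\text{ for all sites }x'\bigr\}.
\end{equation}
Put $m_x(w)=|C_x(w)|$. Periodic weights are optimal when these volumes are the
prescribed masses. If $w$ is defined only on a ball, we use only the sites in that
ball. Adding an affine function to $w$ translates all cells by one vector.

We call $w$ \emph{flat} if $|w_x-w_{x'}|\le\ell(1+|x-x'|)$ for all sites. We call
$w$ \emph{regular} on a ball $U$ if, for some fixed $\kappa>0$, each site $x\in U$
has an affine function $\pi_x$ with
\begin{equation}\label{eq:regular}
|w_{x'}-\pi_x(x')|\le\ell(1+|x'-x|)+L^{-\kappa}|x'-x|^2
\qquad\text{for all sites }x'\in U.
\end{equation}
Flat weights are regular with constant $\pi_x$. Both classes are convex.

\begin{lemma}\label{lem:location}
\begin{enumerate}
\item[(i)] Let $\ell\le b\le r/10$, and let $w$ be weights on $B_{2r}(x)$ with
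$|w|\le b^2$. If $y\in C_{x'}(w)$ and one of $y,x'$ lies in $B_r(x)$, then
$|y-x'|\le5b$.
\item[(ii)] Let $w$ be regular on $U$, and let $x$ be a site at distance at least
$\ell^2$ from the complement of $U$. Then $C_x(w-\pi_x)\subset B_{C\ell}(x)$, and
only sites within $C\ell$ of $x$ give active constraints in \eqref{eq:cell}.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), if $y\in B_r(x)$, compare $x'$ with a site within $b$ of $y$. If
$x'\in B_r(x)$, use \eqref{eq:cell} with a site within $b$ of
$x'+3b(y-x')/|y-x'|$. For (ii), subtract $\pi_x$ and apply (i) with $r=10b$ and $b$
a large multiple of $\ell$. When $|x'-x|$ exceeds a larger multiple of $\ell$, the
right side of the constraint in \eqref{eq:cell} is at least $|x'-x|^2/2$. The
constraint is then strict on $B_{5b}(x)$.
\end{proof}

In particular, cells away from the boundary do not depend on the choice of $U$.
The following estimate is proved in Appendix~\ref{app:radius}.

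\begin{lemma}\label{lem:good}
The length $\ell\lesssim1$ can be chosen so that every good measure consisting of
atoms of mass at least $1/2$ has sites as above and flat optimal weights. For $n$
or $n-1$ independent uniform points with equal masses, it is likely that the
$W_\infty$ distance from Lebesgue measure is at most $(\log L)^2$.
\end{lemma}

A convex body with volume at least $1/2$ and diameter at most $D$ contains a ball
of radius $cD^{1-d}$. If two such bodies are at distance $\sd$, each fits in a
translate of the $(1+CD^{d-1}\sd)$-dilate of the other. Monotonicity and
homogeneity then give
\begin{equation}\label{eq:lipschitz}
|\xi(K)-\xi(K')|\le C(1+D)^C\sd(K,K')
\end{equation}
for observables, and likewise for size functionals.

\subsection{Concavity}

The constraints in \eqref{eq:cell} are jointly affine in $(y,w)$. Therefore
\begin{equation}\label{eq:concave}
C_x((1-s)w+sw')\supset(1-s)C_x(w)+sC_x(w'),\qquad0\le s\le1.
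\end{equation}
Hence every size functional of a cell is concave in the weights, as long as the
cell has interior. The same holds for $m_x^{1/d}$, as long as the cell is nonempty.
Our first application bounds the change of a cell without any lower bound on the
distances between sites.

\begin{lemma}\label{lem:hausdorff}
Let $x$ be a site, let $w^0,w^1$ be regular on $B_{\ell^3}(x)$, and put
$f=w^1-w^0$. Suppose that $|f-\pi|\le\varepsilon\le1$ on this ball for an affine
function $\pi$. Suppose also that $m(w^0),m(w^1)\ge1/2$ and
$|m(w^1)-m(w^0)|\le\varepsilon$ on $B_{2\ell^2}(x)$. Then
\[
\sd\bigl(C_x(w^0+sf),C_x(w^0)\bigr)\lesssim|s|\varepsilon
\]
for $s=1$, and also whenever $|s|\varepsilon$ is at most a fixed negative power of $L$.
\end{lemma}

\begin{proof}
Subtract affine functions so that $|f|\le\varepsilon$ and $|w^0|\lesssim1$ on the
ball. We claim that
\begin{equation}\label{eq:edge}
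|f_{x'}-f_x|\lesssim\varepsilon|x'-x|\qquad\text{if }|x'-x|\le\ell^2 .
\end{equation}
Choose a radius between $\ell^2$ and $2\ell^2$ whose sphere around $x$ is at
distance $\gtrsim1$ from all sites. Let $J$ be the set of sites inside it. Fix
$\gamma>0$, and put $T=\max\{1,L^{-\gamma}/\varepsilon\}$ and $w^T=w^0+Tf$. We show
that all sites of $J$ have nonempty cells for $w^T$. We may assume $T>1$.

Concavity of $m^{1/d}$ gives $m(w^T)\le m(w^0)+O_*(L^{-\gamma})$ on $J$. Now let $y$
be assigned to $x'\in J$ by $w^0$, and to $x''\notin J$ by $w^T$. Since
$|w^T-w^0|\le L^{-\gamma}$ and $|x'-x''|\gtrsim1$, the point $y$ lies in a slab of
width $O_*(L^{-\gamma})$ determined by $x',x''$. There are $O_*(1)$ such pairs, so
\[
\sum_Jm(w^T)\ge\sum_Jm(w^0)-O_*(L^{-\gamma}).
\]
The two bounds give $m(w^T)\ge1/4$ on $J$.

If $y\in C_x(w)$, then $w_{x'}-w_x\le|x-x'|(|y-x|+|y-x'|)$, and the same holds with
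$x,x'$ exchanged. By Lemma~\ref{lem:location}(i), both $w^0$ and $w^T$ are therefore
$O_*(1)$-Lipschitz on $J$. So $f$ is $O_*(L^\gamma\varepsilon)$-Lipschitz there.
Since $\gamma$ is arbitrary, \eqref{eq:edge} follows.

By \eqref{eq:edge}, passing from $w^0$ to $w^0+sf$ moves each relevant half-space in
\eqref{eq:cell} by $O_*(|s|\varepsilon)$. The cells $C_x(w^0)$ and $C_x(w^1)$ contain
balls of radius $\gtrsim1$. Dilating about the centers of these balls gives the result.
\end{proof}

\section{Random walk between two partitions}\label{sec:walk}

\subsection{The averaged conductances}

Let $w^0,w^1$ be regular weights on the same sites. Put
\[
f=w^1-w^0,\qquad w^s=w^0+sf,\qquad\sigma=m(w^1)-m(w^0).
\]
In all our applications, the cells have positive volume for $0<s\le1$. Define
\[
c_{xx'}=\int_0^1\frac{\mathcal H^{d-1}(C_x(w^s)\cap C_{x'}(w^s))}{2|x-x'|}\dd s,
\qquad(Hg)_x=\sum_{x'\ne x}c_{xx'}(g_x-g_{x'}).
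\]
For fixed $s$, the integrands are the conductances of \cite{Fen26}. Their graph
Laplacian is the derivative of $m$ with respect to $w$; see \cite{KMT19} and
\cite[Lemma~2.1]{Fen26}. Integrating in $s$ gives
\begin{equation}\label{eq:Hf}
Hf=\sigma .
\end{equation}
The normal to the common facet is $\nu=(x'-x)/|x'-x|$, and the outer normal of a
cell integrates to zero. Hence $H$ annihilates affine functions. By
Lemma~\ref{lem:location}, edges have length $O_*(1)$ and
$\sum_{x'}c_{xx'}|x-x'|\lesssim1$. Taylor's formula then gives
\begin{equation}\label{eq:Hchi}
|H\chi|\lesssim\|\nabla^2\chi\|_\infty\qquad\text{for smooth }\chi.
\end{equation}

For a function $g$ on sites, let $U^s_g$ equal $g_x$ on $C_x(w^s)$, and put
$U_g=\int_0^1U_g^s\dd s$. Let $v$ be smooth, and either periodic or supported well
inside the region considered. The divergence theorem on each cell expresses
$-\int U^s_g\Delta v$ as the sum over facets $F$ of
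$(g_{x'}-g_x)\int_F\nabla v\cdot\nu$. Comparing $\nabla v\cdot\nu$ with
$(v(x')-v(x))/|x'-x|$ gives
\begin{equation}\label{eq:consistency}
\Bigl|\sum_xv(x)(Hg)_x+\frac12\int U_g\Delta v\Bigr|
\le\sum_{\{x,x'\}}c_{xx'}|x-x'|\,|g_x-g_{x'}|\,\omega_{xx'} .
\end{equation}
Here $\omega_{xx'}$ is the oscillation of $\nabla v$ on the convex hull of $x$, $x'$
and their common facets for $0<s\le1$.

\subsection{Interior estimates}\label{sec:interior}

Write $\|g\|_{x,r}^2=r^{-d}\sum_{x'\in B_r(x)}g_{x'}^2$, and omit $x$ when it is
clear. Let $j_a$ be a standard mollifier supported in $B_a(0)$.

\begin{lemma}\label{lem:smoothing}
Fix $J\ge1$. Let $r/4\le r_1\le r_2-r/J$, $r_2\le r$ and
$\ell^2\le b\le a\le r/(20J)$. Suppose that, for all $s\in[0,1]$, we have
$m(w^s)\ge1/2$ on $B_r$, and $|y-x|\le b$ whenever $y\in C_x(w^s)$ and one of $x,y$
lies in $B_r$. Put $M=\|g\|_{r_2}+r^2\|Hg\|_{r_2}$. Then
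\begin{equation}\label{eq:smoothing}
\sum_{x,x'\in B_{r_1+5a}}c_{xx'}(g_x-g_{x'})^2\lesssim r^{d-2}M^2,\qquad
\|g-j_a*U_g\|_{r_1}\lesssim\frac arM .
\end{equation}
\end{lemma}

\begin{proof}
Take a cutoff $\chi$ equal to one on $B_{r_1+5a}$ and supported in
$B_{(r_1+r_2)/2}$, with $|\nabla\chi|\le C/r$. The first bound follows from
\[
\sum_{\{x,x'\}}c_{xx'}(\chi_xg_x-\chi_{x'}g_{x'})^2
=\sum_x\chi_x^2g_x(Hg)_x+\sum_{\{x,x'\}}c_{xx'}g_xg_{x'}(\chi_x-\chi_{x'})^2 .
\]

For the second, we use the line-crossing argument of \cite{Fen26}. Fix $s$, a point
$y\in B_{r_1+a}$ and a vector $h=|h|e$ with $|h|\le2a$. Each facet crossed by the
segment from $y$ to $y+h$ has $\nu\cdot e>0$. The numbers $|x-x'|\,\nu\cdot e$
telescope, so their sum is at most $|h|+2b\le4a$. Cauchy--Schwarz gives
\[
|U^s_g(y+h)-U_g^s(y)|^2
\le4a\sum_{\text{crossed}}\frac{(g_x-g_{x'})^2}{|x-x'|\,\nu\cdot e}.
\]
The points $y$ whose segment crosses a facet $F$ have volume at most
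$|h|(\nu\cdot e)\mathcal H^{d-1}(F)$. The integral of the left side over $y$ and $s$
is therefore $O_*(a^2r^{d-2}M^2)$. Finally, for $x\in B_{r_1}$,
\[
|g_x-j_a*U^s_g(x)|^2
\le Ca^{-d}\int_{C_x(w^s)}\int_{|h|\le2a}|U^s_g(y+h)-U^s_g(y)|^2\dd h\dd y .
\]
Sum over $x$ and integrate over $s$.
\end{proof}

\begin{proposition}\label{prop:interior}
Fix $\beta>0$. Let $x$ be a site and $L^\beta\le r\le dL$. Suppose that $w^0,w^1$
are regular on $B_{2r}(x)$, with cell volumes at least $1/2$ on $B_r(x)$. Put
\[
M=r^{-2}\inf_{\pi\text{ affine}}\|f-\pi\|_{x,r}+\sup_{1\le r'\le r}\|\sigma\|_{x,r'} .
\]
Then there is an affine function $\pi$ with $\|f-\pi\|_{x,r'}\lesssim r'^2M$ for
all $1\le r'\le r$. Moreover, $\sd(C_x(w^0),C_x(w^1))\lesssim M$.
\end{proposition}

\begin{proof}
Let $k=(d+2)^2$. Fix $0<\gamma<\kappa/(2k+5)$, with $\kappa$ as in
\eqref{eq:regular}, and put $\theta=L^{-\gamma}$. Write
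$E(u)=u^{-2}\inf_\pi\|f-\pi\|_u$. We first prove that
\begin{equation}\label{eq:one-step}
E(\theta u)\lesssim E(u)+\theta^{-k-2}\|\sigma\|_u,\qquad\theta^{-2k-5}\le u\le r.
\end{equation}
Subtract from $w^0$ and $w^1$ their affine functions at $x$. This changes neither $H$
nor $E$. By Lemma~\ref{lem:location}(i), the hypotheses of
Lemma~\ref{lem:smoothing} hold on $B_u(x)$ with $r_1=u/4$, $r_2=u$,
$b=\theta^{k+2}u$ and $a=\theta^{d+2}u$. Let $g=f-\pi$ attain $E(u)$, and put
$M'=\|g\|_u+u^2\|\sigma\|_u$ and $\bar g=j_a*U_g$.

Apply \eqref{eq:consistency} to translates of $j_a$, for which
$\omega_{xx'}\le Cba^{-d-2}$. With Cauchy--Schwarz and the first bound in
\eqref{eq:smoothing}, this gives
\[
u^2|\Delta\bar g|\lesssim\Bigl(\frac ua\Bigr)^{d+2}
\Bigl(\frac buM'+u^2\|\sigma\|_u\Bigr)
=\theta^2M'+\theta^{-k}u^2\|\sigma\|_u=:M''
\quad\text{on }B_{u/4}(x).
\]
By the maximum principle, $\bar g$ is within $O_*(M'')$ of a harmonic function on
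this ball. That function has root mean square $O_*(M'+M'')$. It is therefore within
$O_*(M'')$ of an affine function on $B_{\theta u}(x)$. The second bound in
\eqref{eq:smoothing} gives
$\|g-\bar g\|_{\theta u}\lesssim\theta^{-d/2}\theta^{d+2}M'\le M''$.
This proves \eqref{eq:one-step}.

Starting from $r$, we reach the lower limit on $u$ in a number of steps bounded in
terms of $\gamma$. Intermediate and smaller radii cost a fixed power of
$\theta^{-1}$. Thus $E(u)\lesssim L^{C\gamma}M$ for $1\le u\le r$, with $C$
depending only on $d$. Since $\gamma$ can be arbitrarily small, $E(u)\lesssim M$.

For $u\ge\ell^2$, every affine function satisfies
$\sup_{B_u}|\pi|\lesssim\|\pi\|_u$. The optimal affine functions at radii $u$ and
$2u$ therefore differ by $O_*(ur'M)$ on $B_{r'}$ for $r'\ge u$. Summing over dyadic
$u$ shows that the optimal function at radius $\ell^2$ works at all radii.

In particular, $|f-\pi|$ and $|\sigma|$ are $O_*(M)$ on $B_{\ell^3}(x)$. If this bound
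is at most one, the last assertion follows from Lemma~\ref{lem:hausdorff}. Otherwise
it holds because both cells have diameter $O_*(1)$.
\end{proof}

\subsection{Comparison with the Coulomb potential}

\begin{lemma}\label{lem:green}
Let $w^0,w^1$ be flat and periodic. Suppose that $m_x(w^s)\ge1/2$ for all $s$, except
possibly at one site of $\T_L$, where $m_x(w^s)\ge s^d$. Let $c_0$ be the mean of
$U_f$. For every ball $B$ of radius $1\le r\le dL$,
\[
\int_B\Bigl|U_f(y)-c_0-2\sum_x\sigma_xG(y-x)\Bigr|\dd y\lesssim r\sum_x|\sigma_x| ,
\]
where the sums are over the sites in $\T_L$.
\end{lemma}

\begin{proof}
We argue by duality, using the truncation method of Stampacchia \cite{Sta65}. Fix
$p>d$ and put $\gamma=1/d-1/p$. Let $h$ be smooth with mean zero, and let $v=2G*h$.
The graph is connected, so there is a vector $u$ with
$(Hu)_x=\int_0^1\int_{C_x(w^s)}h\dd y\dd s$. Put $e_x=u_x-v(x)$.

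For any $g$, we have $\langle He,g\rangle=-\frac12\int U_g\Delta v-\langle v,Hg\rangle$,
which is bounded by \eqref{eq:consistency}. Let $\omega_x$ be the oscillation of
$\nabla v$ on $B_{\ell^2}(x)$. Flatness gives
$\omega_{xx'}\le\min\{\omega_x,\omega_{x'}\}$. The inequalities of Morrey and
Calder\'on--Zygmund give
\[
\sum_x\omega_x^p\lesssim\|\nabla^2v\|_{L^p}^p\le C_p\|h\|_{L^p}^p .
\]

Let $k_0$ be a median of $e$. For $k\ge k_0$, put $g=(e-k)_+$ and $N(k)=\#\{e>k\}$.
Then $\langle Hg,g\rangle\le\langle He,g\rangle$, and only edges meeting $\{e>k\}$
contribute. Cauchy--Schwarz and H\"older's inequality give
$\langle Hg,g\rangle^{1/2}\lesssim\|h\|_{L^p}N(k)^{1/2-1/p}$. The total variation of
$U^s_g$, averaged over $s$, is thus
\[
2\sum_{\{x,x'\}}c_{xx'}|x-x'|\,|g_x-g_{x'}|\lesssim\|h\|_{L^p}N(k)^{1-1/p}.
\]
The function $U^s_g$ vanishes on at least a fifth of the torus, and its support has
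volume $O_*(N(k))$. The Sobolev inequality for functions of bounded variation yields
\[
I(k):=\sum_x(e_x-k)_+\le A\,N(k)^{1+\gamma},\qquad A\lesssim\|h\|_{L^p}.
\]
Since $I'=-N$, the function $I^{\gamma/(1+\gamma)}$ decreases at rate at least
$c_\gamma A^{-1/(1+\gamma)}$ until it vanishes. Hence
$\max e-k_0\le C_\gamma An^\gamma$. The same argument for $-e$ gives
$\osc e\lesssim n^\gamma\|h\|_{L^p}$.

By \eqref{eq:Hf}, $\int U_fh=\langle f,Hu\rangle=\langle\sigma,v\rangle+\langle\sigma,e\rangle$.
Since $\sigma$ has sum zero, $|\langle\sigma,e\rangle|\le\osc e\sum_x|\sigma_x|$. The
function in the statement therefore has norm $O_*(n^\gamma\sum_x|\sigma_x|)$ in
$L^{p/(p-1)}(\T_L)$. Apply H\"older's inequality on $B$, and take $p$ arbitrarily
close to $d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:insertion}}

Extend $w^0$ to $q$ by the least weight that makes the cell of $q$ nonempty. This cell
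has volume zero, the other cells are unchanged, and $w^0$ remains flat. By
\eqref{eq:concave}, Lemma~\ref{lem:green} applies. We have $\sigma_q=1$, and
$\sigma_x=-1/(n-1)$ for $x\in\B$.

For any ball $B$ of radius $r\le dL$ we have $\int_B|\nabla G|\le Cr$. Goodness
therefore lets us replace the negative part of $\sigma$ by a multiple of Lebesgue
measure, whose potential is zero. We obtain
\begin{equation}\label{eq:L1}
\int_B|U_f-c_0-2G(\cdot-q)|\lesssim r,\qquad\int_B|U_f-c_0|\lesssim r^2 .
\end{equation}

Fix $\beta>0$, suppose that $R=|x-q|\ge L^\beta$, and put $r=R/10$ and $g=f-c_0$. Fix
$0<\gamma<\beta/2$ and an integer $J\ge(d+1)/\gamma$. Divide $[r/2,r]$ into $J$ equal
intervals. For each such interval $[r_1,r_2]$, Lemma~\ref{lem:smoothing} with
$a=L^{-\gamma}r$ gives
\begin{equation}\label{eq:absorb}
\|g\|_{x,r_1}\lesssim L^{d\gamma}r^{-d}\int_{B_r(x)}|U_f-c_0|
+r^2\|\sigma\|_{x,r}+L^{-\gamma}\|g\|_{x,r_2}.
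\end{equation}
On $B_r(x)$ we have $|\sigma|\le CR^{-d}$, and flatness gives $|g|\lesssim L$.
Iterating $J$ times and taking $\gamma$ small gives $\|g\|_{x,r/2}\lesssim R^{2-d}$.
Proposition~\ref{prop:interior} now applies with $M\lesssim R^{-d}$ and proves
\eqref{eq:shape-decay}.

Let $\pi_x$ be the affine function given by that proposition. If $|x'-x|\le R/100$,
then $\pi_x$ and $\pi_{x'}$ both approximate $f$ on the ball of radius
$|x'-x|+\ell^2$ around $x$. Comparing them there, and using the bound on
$\|g\|_{x,r/2}$ for the gradient, we get
\begin{equation}\label{eq:taylor}
|f_{x'}-\pi_x(x')|\lesssim R^{-d}(1+|x'-x|)^2,\qquad|\nabla\pi_x|\lesssim R^{1-d}.
\end{equation}
Cells lie within $O_*(1)$ of their sites, so
$|U_f(y)-\pi_x(y)|\lesssim R^{1-d}+R^{-d}|y-x|^2$ for $|y-x|\le R/200$. Average over
$B_u(x)$, and use \eqref{eq:L1} and $|\nabla^2G(z)|\le C|z|^{-d}$. This gives
\[
|f_x-c_0-2G(x-q)|\lesssim u^{1-d}+u^2R^{-d}+R^{1-d}.
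\]
The choice $u=R^{d/(d+1)}$ proves \eqref{eq:coulomb}. For $R<L^\beta$, both estimates
hold with an extra factor $L^{C\beta}$, by the diameter bound and flatness. Since
$\beta$ is arbitrary, the theorem follows.\qed

\medskip
The same argument gives a variant needed for the variance lower bound.

\begin{lemma}\label{lem:small-source}
Let $w^0,w^1$ be flat and periodic, with all cell volumes at least $1/2$. Suppose
that $\sigma$ is supported in a ball $B_{\ell^2}(q)\subset\T_L$ and that
$\sum_x|\sigma_x|\lesssim\eta$, where $L^{-1}\le\eta\le1$. Then
$\sum_x\sd(C_x(w^0),C_x(w^1))\lesssim\eta$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:green} gives $\int_B|U_f-c_0|\lesssim\eta r^2$. Use \eqref{eq:absorb}
and Proposition~\ref{prop:interior} with $r=\max\{|x-q|,L^\beta\}/10$. The summand is
$O_*(\eta|x-q|^{-d})$ if $|x-q|\ge L^\beta$, and $O_*(L^{C\beta}\eta)$ otherwise. Sum
over $x$ and take $\beta$ small.
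\end{proof}

\section{Insertion estimates}\label{sec:insertion}

\subsection{Local models and the typical cell}

The \emph{$N$-point model} consists of the origin and $N-1$ independent uniform points
on the cubic torus of volume $N$. Let $\cC_N$ be the optimal cell of the origin. Up to
translation, $\cC_n$ has the law of $\widehat C_1$.

We can extract a copy of this model from a larger sample. Let $x$ be a site of $\T_L$,
surrounded by $n-1$ or $n-2$ independent uniform points. Fix $\kappa>0$. Let
$L^\kappa\le N\le n/2$, and let $A$ be symmetric with $|A-I|\le L^{-\kappa}$. Let $s$
be the $N$th smallest value of $|A^{1/2}(x'-x)|_\infty$ over the other points $x'$.
Put $\lambda=N^{1/d}/(2s)$ and
\[
\tilde x'=\lambda A^{1/2}(x'-x).
\]
This map sends the parallelepiped $P=\{|A^{1/2}(\cdot-x)|_\infty<s\}$ onto a cube of
volume $N$. Given $s$ and the points outside $P$, the other $N-1$ points in $P$ are
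independent and uniform. After identifying opposite faces, we obtain an $N$-point model
that is independent of $s$ and of the points outside $P$. We call it the
\emph{local model at $x$ with strain $A$}. It is likely that $P$ embeds in $\T_L$; if it
does not, we use fresh independent points.

Let $\tilde w$ and $\tilde C_{x'}$ be its optimal weights and cells. On $P$ define
\begin{equation}\label{eq:wstar}
w^*_{x'}=(x'-x)\cdot(I-A)(x'-x)+\lambda^{-2}\tilde w_{\tilde x'} .
\end{equation}
By Lemma~\ref{lem:good}, it is likely that the last term is flat, so that $w^*$ is
regular. Substitution in \eqref{eq:cell} shows that, away from $\partial P$,
\[
C_{x'}(w^*)=x+\lambda^{-1}A^{1/2}\tilde C_{x'} .
\]
This is the affine invariance of the Monge--Amp\`ere equation. By binomial
concentration, it is likely that $|P|=N(1+O_*(N^{-1/2}))$, that is,
$\lambda^{-d}=(\det A)^{1/2}+O_*(N^{-1/2})$. Hence
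\begin{equation}\label{eq:model}
m(w^*)=\det A+O_*(N^{-1/2}),\qquad
\sd\bigl(C_x(w^*),M_A\tilde C_x\bigr)\lesssim N^{-1/2},\qquad
M_A:=(\det A)^{1/(2d)}A^{1/2}.
\end{equation}

Take $A=I$, and compare $w^*$ with the optimal weights of the whole sample. Both are
flat, and their cell volumes differ by $O_*(N^{-1/2})$. Proposition~\ref{prop:interior}
shows that, on a likely event,
\begin{equation}\label{eq:locality}
\sd(C_{x'},\tilde C_{x'})\lesssim N^{-1/d}\qquad\text{if }|x'-x|\le N^{1/d}/10 .
\end{equation}
The same proof applies if we delete the center $x$ from both configurations and solve
both problems again with equal masses.

Let $\cP$ be a Poisson process of intensity one in $\R^d$. The construction above, with
$A=I$ and center $0$, realizes all the $N$-point models on $\cP\cup\{0\}$. For $N<n$, the
$N$-point model is then the local model of the $n$-point model.

\begin{lemma}\label{lem:typical}
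In this coupling there is a random convex body $\cC$ of volume one such that
$\|\sd(\cC_N,\cC)\|_{L^p}\le N^{-1/d+o(1)}$ for every $p<\infty$. Its diameter has all
moments.
\end{lemma}

\begin{proof}
For $N\le N'\le2N$, compare $\cC_N$ and $\cC_{N'}$ with $\cC_{4N}$ by
\eqref{eq:locality}. Sum the resulting bounds over dyadic $N$. The metric $\sd$ is
complete on translation classes of compact convex sets, and volume is continuous.
\end{proof}

\subsection{The response of an annulus}

Let $\B$ consist of $n-1$ independent uniform points in $\T_L$, and fix $q$. By
Lemma~\ref{lem:good} and translation invariance, the hypotheses of
Theorem~\ref{thm:insertion} are likely. Write $C_x^s=C_x(w^0+sf)$.

\begin{proposition}\label{prop:annulus}
Fix $\beta>0$ and an observable $\xi$. Let $R\ge L^\beta$. Let $\chi$ be a deterministic
measurable function on $\T_L$, bounded by one and supported in
$\mathcal A=\{R\le|x-q|\le2R\}$. Then
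\[
\E\Bigl|\sum_{x\in\B}\chi(x)\bigl(\xi(C^1_x)-\xi(C^0_x)\bigr)
+\frac12\int\chi(x)\,\Lambda_\xi:\nabla^2G(x-q)\dd x\Bigr|\lesssim R^{-1/(6d+6)} .
\]
\end{proposition}

\begin{proof}
We may assume $R\le dL$. Put
\[
t=R^{-1/(3d+3)},\qquad T=tR^d,\qquad\rho=t^2R,\qquad N=\lceil(20\rho)^d\rceil .
\]
Then $T/n\le Ct$ and $N^{-1/2}\le\rho^{-1}\le t^2$. For $x\in\B\cap\mathcal A$ and
$s\in\{-T,0,T\}$, consider the local model of $\B$ at $x$ with strain
\[
A_x^s=I-s\nabla^2G(x-q).
\]
We have $A_x^s=I+O(t)$. Since $\Delta G=1/n$ away from the origin,
$\det A^s_x=1-s/n+O(t^2)$. Let $w^*$ be given by \eqref{eq:wstar}, and put
$K^s_x=M_{A^s_x}\tilde C_x$. Given $x$, this body has the law of $M_{A^s_x}\cC_N$. We
work on the likely event that the preceding estimates hold for all these models.

\emph{Step 1: the magnified weights.}
By \eqref{eq:taylor}, the weights $w^s=w^0+sf$ are regular on $B_{5\rho}(x)$.
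Lemma~\ref{lem:hausdorff} gives
\begin{equation}\label{eq:order-t}
\sd(C^s_{x'},C^0_{x'})\lesssim t,\qquad x'\in B_{4\rho}(x).
\end{equation}
Next, use \eqref{eq:coulomb} and expand $G$ to second order at $x-q$. The quadratic term
of $2sG$ is exactly the quadratic term in \eqref{eq:wstar}. Hence, for an affine
function $\pi$,
\begin{equation}\label{eq:close}
|w^s-w^*-\pi|\lesssim\rho+T\rho^3R^{-d-1}+TR^{2-d-2/(d+1)}\lesssim t^2\rho^2
\qquad\text{on }B_{5\rho}(x).
\end{equation}
The three terms come from the flat weights, the Taylor remainder and \eqref{eq:coulomb}.
They equal $\rho$, $t^3\rho^2$ and $t^3\rho^2$.

\emph{Step 2: their cell volumes.}
Put $D_{x'}=m_{x'}(w^s)-(1-s/n)$. This does not depend on the center $x$, and
\eqref{eq:order-t} gives $|D|\lesssim t$. We have $m(w^0)=n/(n-1)$ and $m(w^1)=1$ on $\B$.
Applying \eqref{eq:sandwich} to $m^{1/d}$ gives the better one-sided bound $D\le Ct^2$.

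Let $H$ be the operator of the pair $(w^*,w^s)$. By \eqref{eq:Hf} and \eqref{eq:model},
\[
H(w^s-w^*-\pi)=D+O_*(t^2).
\]
Sum this against a smooth nonnegative cutoff that equals one on $B_{2\rho}(x)$ and is
supported in $B_{3\rho}(x)$. Symmetry of $H$, \eqref{eq:Hchi} and \eqref{eq:close} show
that the weighted sum of $D$ is $O_*(t^2\rho^d)$. With the one-sided bound, this gives
\[
\sum_{B_{2\rho}(x)}|D|\lesssim t^2\rho^d,\qquad\text{and hence}\qquad
\sum_{B_{2\rho}(x)}D^2\lesssim t^3\rho^d .
\]
By a covering argument, the sum of $D^2$ over the union of the balls $B_\rho(x)$ is
$O_*(t^3R^d)$.

\emph{Step 3: their cell shapes.}
Proposition~\ref{prop:interior}, \eqref{eq:close} and \eqref{eq:model} give
\[
\sd(C^s_x,K^s_x)\lesssim t^2+\sum_r\|D\|_{x,r},
\]
where $r$ runs over the radii $2^{-i}\rho\ge1$. Cauchy--Schwarz and Step~2 yield
\begin{equation}\label{eq:shapes}
\sum_{x\in\B\cap\mathcal A}\sd(C^s_x,K^s_x)\lesssim t^{3/2}R^d .
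\end{equation}
On average, this error is much smaller than the strain $t$.

\emph{Step 4: removing the magnification.}
Write $\xi$ as a $C^2$ function of size functionals $\psi_0,\dots,\psi_k$, where
$\psi_0(K)=|K|^{1/d}$. Put
\[
\Gamma_{j,x}=2\psi_j(C^0_x)-\psi_j(C^T_x)-\psi_j(C^{-T}_x)\ge0 .
\]
By \eqref{eq:sandwich}, the numbers $T(\psi_j(C_x^1)-\psi_j(C_x^0))$ and
$\psi_j(C^T_x)-\psi_j(C^0_x)$ differ by at most $\Gamma_{j,x}$. Both are $O_*(t)$.
Taylor's formula therefore gives
\[
\bigl|T\bigl(\xi(C^1_x)-\xi(C^0_x)\bigr)-\bigl(\xi(C^T_x)-\xi(C^0_x)\bigr)\bigr|
\lesssim t^2+\sum_j\Gamma_{j,x}.
\]
Now $M_{A^T_x}+M_{A^{-T}_x}=2I+O(t^2)$. By \eqref{eq:smooth}, the conditional mean of
$2\psi_j(K^0_x)-\psi_j(K^T_x)-\psi_j(K^{-T}_x)$ given $x$ is $O(t^2)$. By
\eqref{eq:lipschitz} and \eqref{eq:shapes}, the expectation of $\sum_x\Gamma_{j,x}$ on our
likely event is $O_*(t^{3/2}R^d)$. Dividing by $T$, we obtain
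\begin{equation}\label{eq:demagnified}
\E\Bigl|\sum_{x\in\B}\chi(x)\bigl(\xi(C^1_x)-\xi(C^0_x)\bigr)-\frac{Z^T-Z^0}T\Bigr|
\lesssim t^{1/2},\qquad Z^s:=\sum_{x\in\B}\chi(x)\xi(K^s_x).
\end{equation}

\emph{Step 5: the law of large numbers.}
Put $\mu^s(x)=\E\,\xi(M_{A^s_x}\cC_N)$. Condition on two sample points at distance more
than $C\rho$. For $C$ large, it is likely that their parallelepipeds are disjoint. This
event, and on it the second local model, are determined by the first parallelepiped and
the points outside it. The first local model is independent of these data. The
conditional covariance of the two terms is therefore smaller than every power of $L^{-1}$.
The expected number of closer pairs is $O(R^d\rho^d)$. Also,
$\sum_{x\in\B}\chi(x)\mu^s(x)$ is a sum of independent terms, with variance $O_*(R^d)$.
Hence
\[
\Bigl\|Z^s-\int\chi\mu^s\Bigr\|_{L^2}\lesssim(R\rho)^{d/2}=t^{d-1}T\le tT .
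\]
Finally, Lemma~\ref{lem:typical}, \eqref{eq:smooth} and $\operatorname{tr}\Lambda_\xi=0$ give
\[
\mu^T(x)-\mu^0(x)=\Lambda_\xi:(M_{A^T_x}-I)+O_*(t^2)
=-\frac T2\,\Lambda_\xi:\nabla^2G(x-q)+O_*(t^2).
\]
Substitution in \eqref{eq:demagnified} completes the proof.
\end{proof}

\subsection{The effect of one insertion}

From now on, subtract a constant from each observable so that $\E\xi(\cC)=0$. For a finite
set $\mathcal X\subset\T_L$, put
\[
S_\varphi(\mathcal X)=\sum_{x\in\mathcal X}\varphi(x/L)\,\xi(C_x),
\]
where the cells are optimal for equal masses. In the $N$-point model, let $\zeta_N$ be the
sum of $\xi$ over all cells, minus the corresponding sum after the origin is deleted.

\begin{proposition}\label{prop:insertion}
There is $\delta=\delta(d)\in(0,1)$ such that the following hold.
\begin{enumerate}
\item[(i)] If $\sqrt n\le N\le n/2$ and $\zeta_N$ is computed in the local model at $q$
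with strain $I$, then
\[
\bigl\|S_\varphi(\B\cup\{q\})-S_\varphi(\B)-\varphi(q/L)\zeta_N
-\mathcal R_\xi\varphi(q/L)\bigr\|_{L^2}\le CL^{-\delta}.
\]
\item[(ii)] There is a function $\zeta_\xi$ of $\cP$ with
$\|\zeta_N-\zeta_\xi\|_{L^2}\le CN^{-\delta/d}$ and $\E\zeta_\xi=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $r=L^{1/(4d)}$. Let $\chi$ be a smooth radial cutoff around $q$ that equals one on
$B_r(q)$ and is supported in $B_{2r}(q)$. Split the change of $S_\varphi$ using the weights
$\chi$ and $1-\chi$.

Apply Proposition~\ref{prop:annulus} to the dyadic annuli in the second part. Up to an
error $O_*(r^{-1/(6d+6)})$ in $L^1$, this part equals
\[
-\frac12\int_{\T_L}(1-\chi(x))\varphi(x/L)\,\Lambda_\xi:\nabla^2G(x-q)\dd x
=\mathcal R_\xi\varphi(q/L)+O(r/L).
\]
The equality holds because $\Lambda_\xi$ is traceless: the distribution
$\Lambda_\xi:\nabla^2G$ is then a principal value, whose singular part has zero spherical
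means. By \eqref{eq:shape-decay}, the error is $O_*(1)$ on a likely event. It is therefore
$O_*(r^{-1/(12d+12)})$ in $L^2$.

In the first part, we may replace $\varphi(x/L)$ by $\varphi(q/L)$ at a cost $O_*(r/L)$.
What remains is $\varphi(q/L)$ times
\[
\xi(C^1_q)+\sum_{x\in\B}\chi(x)\bigl(\xi(C^1_x)-\xi(C^0_x)\bigr).
\]
By \eqref{eq:locality}, this differs from the same expression in the local model by
$O_*(r^dN^{-1/d})=O_*(L^{-1/4})$. The dilation by $\lambda$ in the argument of $\chi$
causes no larger error. Finally, apply the preceding paragraph to the $N$-point model with
$\varphi=1$. Since $\mathcal R_\xi1=0$, the local expression equals $\zeta_N$ up to a
negative power of $L$ in $L^2$. This proves (i).

For $N\le N'\le2N$, apply (i) with $\varphi=1$ and $n=4N$. It gives
$\|\zeta_N-\zeta_{N'}\|_{L^2}\le CN^{-\delta/d}$, so $\zeta_N$ converges at the stated rate.
By translation invariance and scale invariance,
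\[
\E\zeta_N=N\,\E\xi(\cC_N)-(N-1)\,\E\xi(\cC_{N-1}).
\]
The Ces\`aro means of this sequence tend to $\E\xi(\cC)=0$. Hence $\E\zeta_\xi=0$.
\end{proof}

\section{Central limit theorem}\label{sec:clt}

\subsection{Proof of Theorem~\ref{thm:main}}

Give the points of $\cP$ independent uniform marks in $[0,1]$. Let $\cP_u$ be the marked
process of points with mark at most $u$. Define
\begin{equation}\label{eq:Sigma}
\Sigma(\xi,\tilde\xi):=\int_0^1
\Cov\bigl(\E[\zeta_\xi\mid\cP_u],\,\E[\zeta_{\tilde\xi}\mid\cP_u]\bigr)\dd u .
\end{equation}
Fix centered observables $\xi_1,\dots,\xi_k$ and smooth functions
$\varphi_0,\dots,\varphi_k$. Put
\[
S=\sum_{i=1}^n\Bigl(\varphi_0(Y_i)+\sum_{j=1}^k\varphi_j(Y_i)\xi_j(C_i)\Bigr),\qquad
h=\varphi_0+\sum_{j=1}^k\mathcal R_{\xi_j}\varphi_j .
\]
By translation invariance, the shape of $C_i$ is independent of $Y_i$. Also
$\E\xi_j(C_1)\to0$. Thus $n^{-1/2}(S-\E S)$ differs from
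$\mathcal W_n(\varphi_0)+\sum_j\mathcal S_n(\xi_j,\varphi_j)$ by $o(1)$ in $L^2$. It suffices
to show that it converges, together with its variance, to a centered Gaussian of variance
\begin{equation}\label{eq:target}
\sum_{j,j'=1}^k\Sigma(\xi_j,\xi_{j'})\int\varphi_j\varphi_{j'}+\int h^2-\Bigl(\int h\Bigr)^2 .
\end{equation}

Let $X_i=LY_i$, $\cF_i=\sigma(X_1,\dots,X_i)$ and $\B_i=\{X_{i'}:i'\ne i\}$. Let $D_i$ be the
change of $S$ when $X_i$ is inserted into $\B_i$. The martingale differences of $S$ are
\[
\E[D_i\mid\cF_i]-\E[D_i\mid\cF_{i-1}].
\]
Fix $\varepsilon>0$. Choose bounded functions $\zeta^j$ of the points of $\cP$ in a fixed
ball, with mean zero and $\|\zeta^j-\zeta_{\xi_j}\|_{L^2}\le\varepsilon$. Put
\[
D_i'=\sum_{j=1}^k\varphi_j(Y_i)\,\zeta^j(\B_i-X_i)+h(Y_i).
\]
Take $N=\lceil\sqrt n\,\rceil$. On the centered cube of volume $2N$, the laws of $\B_i-X_i$
and $\cP$ are within $O(N/n)$ in total variation. It is likely that this cube determines
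$\zeta_N$ and that $|\zeta_N|\lesssim1$. Proposition~\ref{prop:insertion} therefore gives
$\|D_i-D'_i\|_{L^2}\le C\varepsilon+o(1)$, uniformly in $i$. Put
$\Delta_i=\E[D'_i\mid\cF_i]-\E[D'_i\mid\cF_{i-1}]$. Orthogonality of martingale differences
gives
\begin{equation}\label{eq:approx}
\limsup_{n\to\infty}n^{-1/2}\Bigl\|S-\E S-\sum_i\Delta_i\Bigr\|_{L^2}\le C\varepsilon .
\end{equation}

The $\Delta_i$ are uniformly bounded, and
$\E[\Delta_i^2\mid\cF_{i-1}]=\int a_i^2-(\int a_i)^2$, where
\[
a_i(y)=\sum_j\varphi_j(y)\,\E[\zeta^j(\B_i-Ly)\mid\cF_{i-1}]+h(y),\qquad y\in\T^d .
\]
Moving one of $X_1,\dots,X_{i-1}$ changes $a_i$ only on a set of volume $O(1/n)$. By the
Efron--Stein inequality, $\int a_i$ and $\int a_i^2$ have variance $O(1/n)$.

Suppose that $i/n\to u$. In a fixed ball around $Ly$, the revealed and unrevealed points
converge in total variation to independent Poisson processes of intensities $u$ and $1-u$.
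The conditional expectations in $a_i(y)$ therefore converge jointly in law to
$\E[\zeta^j\mid\cP_u]$, uniformly in $y$. These limits have mean zero. It follows that
$n^{-1}\sum_i\E[\Delta_i^2\mid\cF_{i-1}]$ converges in $L^1$ to \eqref{eq:target}, with
$\zeta^j$ in place of $\zeta_{\xi_j}$ in \eqref{eq:Sigma}.

The Lindeberg condition holds by boundedness. The martingale central limit theorem
\cite[Corollary~3.1]{HH80} thus applies to $n^{-1/2}\sum_i\Delta_i$. Letting
$\varepsilon\downarrow0$ and using \eqref{eq:approx} proves the theorem.\qed

\subsection{Variance lower bound}

We prove Theorem~\ref{thm:positive} by rearranging a tiny cluster of points. This changes
the cells of the cluster substantially and the other cells very little.

Let $K$ be a convex body of volume $k$, and let $y=(y_1,\dots,y_k)$ be distinct points. Let
$K_1,\dots,K_k$ be the optimal partition of $K$ into cells of volume one with these sites.
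It has the form
\[
K_i=\{z\in K:\ z\cdot y_i-b_i\ge z\cdot y_{i'}-b_{i'}\text{ for all }i'\}.
\]
Put $F(K,y)=\sum_i\xi(K_i)$.

\begin{lemma}\label{lem:arrangements}
Let $\xi$ be as in Theorem~\ref{thm:positive}. There are $k$ and $c>0$ with the following
property. For every $K$ of volume $k$ and diameter $O_*(1)$, there are sets
$O,O'\subset B_1(0)^k$ of measure $\gtrsim1$ such that $F(K,y)\ge F(K,y')+c$ for all
$y\in O$ and $y'\in O'$.
\end{lemma}

\begin{proof}
Adding a constant to $\xi$ does not affect the statement, so we use the uncentered $\xi$.
By John's theorem, in suitable orthonormal coordinates $K=MK^0$, where
$B_1\subset K^0\subset\overline B_d$ and $M$ is diagonal with entries $a_1\ge\dots\ge a_d$.
Then $V_j(K)$ is comparable to $a_1\cdots a_j$. The partition of $K$ with sites
$\tau M^{-1}y^0$ is the image under $M$ of the equal-volume partition $(K_i^0)$ of $K^0$
with sites $y^0$, for every $\tau>0$. All $a_i^{\pm1}$ are $O_*(1)$. It therefore suffices to
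find two bounded sets of $y^0$ with measure at least $c(k,d)$.

First let $y_i^0=(i/k)e_d$. The cells $K^0_i$ are parallel slabs. A proportion $c(d)$ of them
meet $\{|z_d|\le1/2\}$, and each of these contains a horizontal disc of radius $1/2$. The
partition depends continuously on $(K^0,y^0)$, by uniqueness of optimal transport, and $K^0$
ranges over a compact family. For $y^0$ in a neighborhood depending only on $k$ and $d$, the
horizontal projections of those cells thus still contain discs of radius $1/4$. Since
$j\le d-1$, this gives $F\ge c_1kV_j(K)^p$, with $c_1>0$ independent of $k$.

Next let the $y^0_i$ be independent and uniform in $K^0$. Their mean quadratic matching cost
tends to zero as $k\to\infty$, uniformly in $K^0$. The mean of $|z-y^0_i|^2$ over the convex
set $K^0_i$ is at least $c(d)(\diam K^0_i)^2$. Moreover,
$V_j(MK^0_i)\le(\diam K^0_i)^jV_j(K)$. For large $k$, it follows that
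$F\le\frac12c_1kV_j(K)^p$ with probability at least $1/2$. Since $V_j(K)\ge c(d)$, the lemma
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Center $\xi$, and suppose that $\Sigma(\xi,\xi)=0$. The integrand in \eqref{eq:Sigma}
increases to $\E\zeta_\xi^2$ as $u\uparrow1$, so $\zeta_\xi=0$. By
Proposition~\ref{prop:insertion}, $\|\zeta_N\|_{L^2}\le CN^{-\delta/d}$.

Take $k$ from Lemma~\ref{lem:arrangements}, and put $\eta=L^{-\delta/(2dk)}$. Let $\B$ consist
of $n-k$ independent uniform points in $\T_L$, and let $y$ be independent and uniform in
$B_1(0)^k$. Let $E$ be the event that $\B$ has no point in $B_1(0)$. Its probability is bounded
below.

Insert $\eta y_1,\dots,\eta y_k$ one at a time. On $E$, the unordered configuration
$\B\cup\{\eta y_1,\dots,\eta y_i\}$ has density at most $C\eta^{-di}$ with respect to the law
of $n-k+i$ uniform points. By translation invariance, inserting a fixed point into such a
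uniform sample changes $S_1$ by a copy of $\zeta_{n-k+i+1}$. Hence
\begin{equation}\label{eq:no-effect}
\E\bigl[|S_1(\B\cup\eta y)-S_1(\B)|\,\mathbf 1_E\bigr]\le C\eta^{-dk}L^{-\delta}=CL^{-\delta/2}.
\end{equation}
The same density bound and Lemma~\ref{lem:good} apply to $\B\cup\eta y$. Thus, on the
intersection of $E$ with a likely event, both this configuration and the measure
$k\delta_0+\sum_{x\in\B}\delta_x$ are good.

Let $w$ be the optimal weights of the latter measure, and let $K=C_0(w)$. Then $|K|=k$ and
$K\subset B_{C\ell}(0)$. Partition $K$ with sites $y$ as above, normalized by $b_1=0$, so that
all $b_i$ are $O_*(1)$. Define weights $w^0$ on $\B\cup\eta y$ by keeping $w$ on $\B$ and
requiring
\[
w^0_{\eta y_i}-|z-\eta y_i|^2=w_0-|z|^2+2\eta(z\cdot y_i-b_i)\qquad\text{for all }z.
\]
The constraints between two cluster sites are exactly those defining the $K_i$. On $E$, each
constraint between a cluster site and a site of $\B$ is, near the origin, within $O_*(\eta)$
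of the former constraint for the site $0$. Thus only $O_*(1)$ cells change. The new cells are
within $O_*(\eta)$ of the $K_i$ and of the $C_x(w)$, so their volumes are $1+O_*(\eta)$.
Lemma~\ref{lem:small-source} compares $w^0$ with the optimal weights of $\B\cup\eta y$ and gives
\[
S_1(\B\cup\eta y)=F(K,y)+\sum_{x\in\B}\xi(C_x(w))+O_*(\eta).
\]
The body $K$ and the last sum do not depend on $y$. By \eqref{eq:no-effect}, for some
realization of $\B$ the function $F(K,\cdot)$ is within a negative power of $L$ of a constant
in $L^1(B_1(0)^k)$. This contradicts Lemma~\ref{lem:arrangements}.
\end{proof}

\appendix

\section{Uniform radius estimates}\label{app:radius}

Finer displacement estimates are available from \cite{GHO21,GH22}. We give a short compactness
proof of the bound that we need in all dimensions $d\ge2$. It uses the
J\"orgens--Calabi--Pogorelov theorem in the following form \cite{Fig17}: a finite convex
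function on $\R^d$ that solves $\det\nabla^2u=1$ in the Alexandrov sense is a quadratic
polynomial.

\begin{lemma}\label{lem:radius}
Let $0<\alpha<1$. Let $\nu$ be a finitely supported measure on $\T_L$ within $W_\infty$
distance $h\le L$ of Lebesgue measure. Then the quadratic optimal transport between them
moves no point by more than $C_{d,\alpha}h^{1-\alpha}L^\alpha$.
\end{lemma}

\begin{proof}
Consider the pairs $(y,y+D)$ such that $y$ lies in the lifted cell of the site $y+D$. They form
a closed periodic subset of the subdifferential of a convex function $\Psi$. Almost everywhere,
$D=\nabla\Psi(y)-y$ is the gradient of a periodic function, so it has mean zero. Let $\lambda>0$
be the least number such that
\[
|D-D'|\le\lambda^{1-\alpha}(\lambda+|y-y'|)^\alpha
\]
for any two pairs. Equality holds for some two pairs, by periodicity and boundedness of $D$. It
suffices to prove $\lambda\le C_{d,\alpha}h$.

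If this fails, rescaling gives a sequence of examples with $\lambda=1$ and $h\to0$. Translate
source and target separately so that the first extremal pair is $(0,0)$. Let $(y',y'+D')$ be the
second, and put $r=|y'|$. Then $|D(y)|\le(1+|y|)^\alpha$ and $|D'|=(1+r)^\alpha$.

Suppose first that $r$ is bounded along a subsequence. After normalization, a further
subsequence of the functions $\Psi$ converges locally uniformly. The gradient of the limit pushes
Lebesgue measure to itself, so its Legendre transform solves $\det\nabla^2u=1$ on $\R^d$. The limit
is therefore quadratic. Its displacement grows sublinearly and vanishes at the origin, so it is
zero. This contradicts $|D'|\ge1$.

Suppose instead that $r\to\infty$, and put $E_r(y)=r^{-\alpha}D(ry)$. Then
$|E_r(y)-E_r(z)|\le(r^{-1}+|y-z|)^\alpha$. A subsequence converges locally uniformly to a gradient
field $E$ with $|E(y)|\le|y|^\alpha$, and $|E|=1$ at some unit vector. For $v\in C_c^\infty(\R^d)$,
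the two transports to $\nu$ give
\[
\int v\bigl(y+r^{\alpha-1}E_r(y)\bigr)\dd y=\int v+O(h/r).
\]
Taylor's formula yields $\int\nabla v\cdot E_r=O(r^{\alpha-1}+hr^{-\alpha})$. Thus $E$ is divergence
free, hence harmonic. Sublinear growth and $E(0)=0$ force $E=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
The $W_\infty$ bound gives the two conditions on the sites. By Lemma~\ref{lem:radius}, with $\alpha$
arbitrarily small, all cells lie within $O_*(1)$ of their sites. The function
$\phi(y)=\max_x(w_x-|y-x|^2)$ is therefore $O_*(1)$-Lipschitz. Evaluating it in the cell of $x$ gives
$|w_x-\phi(x)|\lesssim1$, so $w$ is flat.

For the last assertion we use \cite{GTS15}. For each $k$, the $W_\infty$ distance between the uniform
measure on the unit cube and the empirical measure of $n$ uniform points is at most
$C_k(\log n)^{3/4}n^{-1/d}$, outside an event of probability $O(n^{-k})$.
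\end{proof}

\section{Examples of observables}\label{app:examples}

For $1\le j\le d$, the functional $V_j^{1/j}$ is monotone and satisfies the Brunn--Minkowski inequality
\cite{Sch14}. By Kubota's formula and a change of variables on the Grassmannian, $V_j(MK)$ is the
integral of the volumes of the $j$-dimensional projections of $K$ against a kernel that is smooth in
$M$. This gives \eqref{eq:smooth}.

For a unit vector $e$, put
\[
\psi_e(K)^{2d+2}=\int_K\int_K\bigl(4V_1(K)^2-(e\cdot(y-y'))^2\bigr)\dd y\dd y'
=4V_1(K)^2|K|^2-2|K|\,e\cdot Q(K)e .
\]
Since $V_1(K)\ge\diam K$, the integrand is at least $3V_1(K)^2$, and $\psi_e$ is monotone. The functional
$V_1$ is Minkowski additive, and $(a,b)\mapsto\sqrt{a^2-b^2}$ is concave on $\{a\ge|b|\}$. The square
root of the integrand is therefore concave in $(K,y,y')$. By the Borell--Brascamp--Lieb inequality in
dimension $2d$ with exponent $1/2$ \cite{Gar02}, the power $1/(2d+2)$ of the integral is concave in $K$.
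Property \eqref{eq:smooth} follows from $Q(MK)=|\det M|\,MQ(K)M^{\mathsf T}$. Thus $\psi_e$ is a size
functional, and $e\cdot Q(\widehat K)e$ is an observable. Polarization gives all entries of $Q(\widehat K)$.

\end{document}
```

Typographical correction: in the definition of $\mathcal S_n$ in Section 1.1, `\var\phi_i` should read `\varphi_i`.
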